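# The exact regularity threshold for generalization of variational physics-informed neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational physics-informed neural networks (VPINNs) test a differential equation against smooth functions. For a linear equation, every derivative can be moved onto the test function, so the $L^2$ norm of the network controls generalization. We determine what replaces this fact for an arbitrary smooth nonlinear differential operator of order $k$. The adjoint of its Fréchet derivative defines an explicit rational number $s_*\in[0,k]$. We prove that the weak residual is continuous under uniform convergence on balls of $C^s$ if and only if $s>s_*$. For $s_*<s<k$, we find the exact order of the uniform generalization gap in the sample size and the radius of the test functions. In the same range, the gap of the standard PINN is infinite. For polynomial operators, we find the threshold between finite and infinite Rademacher complexity in the whole Besov scale. The theorems of Brezis–Nguyen on the Jacobian and of Baer–Jerison on the Hessian are special cases. We also obtain a Koopman-based bound for every smooth operator.

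## 1 Introduction

A physics-informed neural network (PINN) solves an equation $\mathcal D(u)=f$ by making the residual small at sampled points [20]. A VPINN instead integrates the residual against test functions [13]. The appeal of this weak form is that it should demand less smoothness of the network. How much less is clear for a linear operator, where one integrates by parts. For a nonlinear operator, some derivatives can be moved and others cannot.

Most generalization analyses avoid this question by fixing a type of equation or of network. They use stability estimates [15], linear ellipticity [5, 14], ridge penalties on a fixed architecture [7], or shallow networks for the Navier–Stokes equation [1]. Katende [12] separated the variational and strong forms for monotone multiscale equations. Hashimoto and Iwata [10] proposed a unified approach. They expand $\mathcal D$ in a Taylor series and let the adjoint of each term act on the test function. The network then enters only through its $L^2$ norm, which Koopman operators bound in terms of determinants of the weight matrices [11]. Their bound assumes that these adjoints are bounded, and it is exponential in the Taylor order. They also suggest that VPINNs generalize better than PINNs. Their work thus raises three questions. When can the derivatives be moved? What does nonlinearity really cost? When does the weak form have an advantage?

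In analysis, the first question has been answered for special operators. Ball, Currie and Olver [4] characterized the weakly continuous functions of the derivatives of one fixed order. Optimal fractional exponents are known for the Young integral and its higher-dimensional version [27, 28], the Jacobian [6, 22] and the Hessian determinant [3]. These results have been extended to hyperjacobians [26] and to quasiaffine functions of constrained fields [9]. All of them rest on the structure of determinants. We know of no earlier formula for operators that mix derivatives of different orders in an arbitrary way, have variable coefficients, or are not polynomial.

In this paper, we answer the three questions without structural assumptions on $\mathcal D$. Let $\nu_j$ be the number of derivatives that remain on the network in the $j$th Taylor term after integration by parts. We show that the threshold is
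$$s_*=\max_j\ \nu_j/j$$
(Theorem 4). Only Taylor orders up to a constant depending on the dimension $d$ and the order $k$ matter (Proposition 3). For $s_*<s<k$, with $N$ test functions of radius $h$, the uniform generalization gap has exact order $h^{-\kappa}(1+Nh^d)^{-1/2}$ (Theorem 6). The exponent $\kappa$ is explicit, and it is at most $k$ however nonlinear $\mathcal D$ is. For polynomial operators, Theorem 7 gives the threshold for every integrability exponent, and Corollary 8 identifies those for which the $L^2$ norm suffices.

Our starting point, the adjoint of the Taylor terms, comes from [10]. We also use classical tools: telescoping over scales as in Young integration [27, 28], oscillating perturbations [4, 24], lacunary sums [3, 6], and random signs that isolate the diagonal of a multilinear form (cf. [2]).

**Notations.** $\mathcal X\subset\mathbb R^d$ is a bounded Lipschitz domain, and $\mathcal E$ is the space of restrictions to $\mathcal X$ of smooth maps $\mathbb R^d\to\mathbb R^m$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing, $\|\cdot\|_p$ for the $L^p$ norm, $\mathbf e_i$ for standard basis vectors, and $t_+=\max(t,0)$. For $A=(i,\alpha)$ with $1\le i\le m$ and a multi-index $\alpha$, we put $|A|=|\alpha|$ and $\partial^Au=\partial^\alpha u_i$. Constants in $\lesssim$ and $\asymp$ never depend on $N$, $h$ or the frequency $\lambda$.

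## 2 Preliminaries

### 2.1 Fréchet derivative and its adjoint

Let $H(x,z)$ be a smooth function of $x\in\mathbb R^d$ and of finitely many real variables $z_A$. Put $H[u](x)=H(x,(\partial^Au(x))_A)$ and $\partial_AH=\partial H/\partial z_A$. The total derivative $\bar\partial^\alpha H$ is defined by $(\bar\partial^\alpha H)[u]=\partial^\alpha(H[u])$. We write $H\not\equiv0$ if $H(x,z)\neq0$ for some $x\in\mathcal X$ and some $z$.

A *smooth differential operator of order $k\ge1$* is a map $\mathcal D(u)=G[u]$, where $k$ is the largest $|A|$ with $\partial_AG\not\equiv0$. We take $G$ real-valued and treat a system one equation at a time. For $\varphi\in C_c^\infty(\mathcal X)$, let $F_\varphi(u)=\langle\varphi,\mathcal D(u)\rangle$. Integration by parts gives $F_\varphi'(u)v=\langle\mathcal D'(u)^*\varphi,v\rangle$, where
$$(\mathcal D'(u)^*\varphi)_i=\sum_{|\beta|\le k}E_{i,\beta}[u]\,\partial^\beta\varphi,\tag{1}$$
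$$E_{i,\beta}=\sum_{\alpha\ge\beta}(-1)^{|\alpha|}\binom\alpha\beta\,\bar\partial^{\alpha-\beta}\partial_{(i,\alpha)}G.\tag{2}$$
Up to sign, the $E_{i,\beta}$ are the higher Euler operators applied to $G$ [18]. Differentiating $j-1$ more times, we obtain
$$F_\varphi^{(j)}(u)(v_1,\dots,v_j)=\sum_{i,\beta,A_2,\dots,A_j}\int_{\mathcal X}\partial^\beta\varphi\;(\partial_{A_2}\cdots\partial_{A_j}E_{i,\beta})[u]\;v_{1,i}\prod_{l=2}^j\partial^{A_l}v_l\,\mathrm dx.\tag{3}$$
The left side is symmetric in $v_1,\dots,v_j$. Hence any argument can be chosen as the one that carries no derivative. We extend (3) multilinearly to complex-valued $v_l$.

### 2.2 Hölder and Besov spaces

Let $s>0$. We denote by $C^s$ the Hölder space, understood as $W^{s,\infty}$ when $s$ is an integer. Fix a real Schwartz function $\rho$ whose Fourier transform has compact support and equals $1$ near $0$. Put $S_\lambda u=\lambda^d\rho(\lambda\,\cdot)*u$, $\Delta_0=S_1$ and $\Delta_n=S_{2^n}-S_{2^{n-1}}$. For $1\le p,q\le\infty$, the norm of $B^s_{p,q}$ is the $\ell^q$ norm of $(2^{ns}\|\Delta_nu\|_p)_{n\ge0}$. Hölder and Besov norms on $\mathcal X$ are infima over extensions to $\mathbb R^d$. Stein's extension operator [23] is bounded on $L^2$ and on every $W^{n,\infty}$, and hence, by interpolation, on $C^s$.

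We use the following standard estimates [25]. For $\lambda\ge1$ and $\tilde p\ge p$,
$$\|\partial^\alpha S_\lambda u\|_\infty\lesssim\lambda^{(|\alpha|-s)_+}\|u\|_{C^s},\qquad\|S_{2\lambda}u-S_\lambda u\|_\infty\lesssim\lambda^{-s}\|u\|_{C^s},\tag{4}$$
$$\|\partial^\alpha\Delta_nu\|_{\tilde p}\lesssim2^{n(|\alpha|+d/p-d/\tilde p)}\|\Delta_nu\|_p.\tag{5}$$
If $\|\partial^\alpha w\|_p\lesssim\lambda^{|\alpha|-s}$ for $|\alpha|\le M$, where $M>s$ is an integer, then
$$\|\Delta_nw\|_p\lesssim\lambda^{-s}\min\{1,(\lambda2^{-n})^M\},\qquad\text{and for }p=\infty,\quad\|w\|_{C^t}\lesssim\lambda^{t-s}\quad(0<t\le s).\tag{6}$$
If $u\in L^p(\mathbb R^d)$ is smooth in $\mathcal X$, then $S_\lambda u\to u$ with all derivatives, locally uniformly in $\mathcal X$. Finally, the convolution of two nonzero functions in $C_c^\infty(\mathbb R^d)$ is nonzero, because their Fourier transforms are entire.

### 2.3 Koopman-based norm bound

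Consider a network
$$u_\theta(x)=v(W_L\sigma_{L-1}(\cdots\sigma_1(W_1x)))\tag{7}$$
with injective weight matrices. Let $\mathcal X_0=\mathcal X$, $W_l\mathcal X_{l-1}\subset\tilde{\mathcal X}_l$ and $\sigma_l:\tilde{\mathcal X}_l\to\mathcal X_l$, where the sets have positive measure. Assume that the Koopman operators $K_{\sigma_l}g=g\circ\sigma_l$ are bounded from $L^2(\mathcal X_l)$ to $L^2(\tilde{\mathcal X}_l)$. Put $f_L=v$ and $f_l=f_{l+1}\circ W_{l+1}\circ\sigma_l$. Let $\tau_l=\|f_l\|_{L^2(W_l\mathcal X_{l-1})}/\|f_l\|_{L^2(\tilde{\mathcal X}_l)}$, where the numerator uses Lebesgue measure on the range of $W_l$. A change of variables in each layer gives the following bound.

**Lemma 1** ([10, 11]). *We have*
$$\|u_\theta\|_2\le\mathcal K(\theta):=\frac{\|v\|_2\prod_{l=1}^{L-1}\|K_{\sigma_l}\|\prod_{l=1}^L\tau_l}{\prod_{l=1}^L\det(W_l^*W_l)^{1/4}}.$$

## 3 Problem setting

Let $\mathcal N\subset\mathcal E$ be a family of networks that is dense in $\mathcal E$ for the norm of $W^{n,\infty}(\mathcal X)$, for every $n$. Density is used only for the negative results. For a function space $Y$, let
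$$\mathcal U(Y,R)=\{u\in\mathcal N:\|u\|_Y\le R\}.$$

**Example 1.** The networks $W_2\tanh(W_1x+b)$ of arbitrary width form such a family [19, Theorem 4.1]. We may also require $W_1^*W_1\ge I$ and $W_2W_2^*\ge I$. Indeed, this can be arranged without changing the function, by appending pairs of identical neurons with opposite output weights. Our lower bounds therefore hold for networks with full-rank weights.

Fix a nonzero smooth function $\psi$ with compact support in the open unit ball. For $0<h\le1$ and $x\in\mathcal X^h=\{x\in\mathcal X:\operatorname{dist}(x,\partial\mathcal X)>h\}$, put
$$\varphi_x(y)=h^{-d}\psi((y-x)/h),\qquad V_u(x)=\langle\varphi_x,\mathcal D(u)\rangle.$$
This is the variational model of [10]. For collocation points $x_1,\dots,x_N\in\mathcal X^h$ and independent uniform signs $\epsilon_n$, its empirical Rademacher complexity is
$$\hat R(\mathcal U)=\mathrm E\sup_{u\in\mathcal U}\frac1N\sum_{n=1}^N\epsilon_nV_u(x_n)=\mathrm E\sup_{u\in\mathcal U}F_\Phi(u),\qquad\Phi=\frac1N\sum_{n=1}^N\epsilon_n\varphi_{x_n}.$$
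Let $R_N(\mathcal U)$ be the mean of $\hat R(\mathcal U)$ when the $x_n$ are independent and uniform on $\mathcal X^h$. For the loss $\ell_u(x)=|V_u(x)-\langle\varphi_x,f\rangle|$, symmetrization and contraction [16] give
$$\operatorname{Gap}_N(\mathcal U):=\mathrm E\sup_{u\in\mathcal U}\Big(\mathrm E_x\ell_u(x)-\frac1N\sum_{n=1}^N\ell_u(x_n)\Big)\le2R_N(\mathcal U).\tag{8}$$
The gap of the standard PINN is defined in the same way, with the loss $|\mathcal D(u)(x)-f(x)|$ and points uniform on $\mathcal X$.

## 4 Generalization bounds

We first define the critical exponent. We then treat general operators on Hölder spaces and polynomial operators on Besov spaces. Proofs are in Appendix A.

### 4.1 Critical exponent

Suppose that $v_1,\dots,v_j$ oscillate at frequency $\lambda$ with amplitude $\lambda^{-s}$. If $\nu$ derivatives fall on them in (3), the corresponding term has size $\lambda^{\nu-js}$. This motivates the following definition.

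**Definition 2.** For $j\ge1$, with $\max\emptyset=-\infty$, let
$$\nu_j=\max\{|A_2|+\dots+|A_j|:\ \partial_{A_2}\cdots\partial_{A_j}E_{i,\beta}\not\equiv0\text{ for some }i,\beta\},$$
$$\mu_j=\max\{|A_1|+\dots+|A_j|:\ \partial_{A_1}\cdots\partial_{A_j}G\not\equiv0\}.$$
The *critical exponent* of $\mathcal D$ is $s_*=\sup_j\nu_j/j$. For $s>0$, we also put
$$\gamma=\inf_j\,(j-\nu_j/s),\qquad\kappa=\sup_j\,(\mu_j-js).\tag{9}$$

Thus $\mu_j$ and $\nu_j$ count derivatives before and after integration by parts. We have $\mu_1=k$ and $\nu_1=0$. If $s>s_*$, then $0<1-s_*/s\le\gamma\le1$.

**Example 2.** If $\mathcal D(u)=\sum_\beta\partial^\beta(Q_\beta(x,u))$, then (1) contains no derivative of $u$, so $s_*=0$. This covers conservation laws and the Korteweg–de Vries and Cahn–Hilliard equations. If $\mathcal D(u)=H(\nabla u)$ with $u$ scalar and $H$ not affine, then $\mathcal D'(u)^*\varphi=-\operatorname{div}(\varphi\nabla H(\nabla u))$. Here $\nu_2=2$ and $\nu_j\le j$, so $s_*=1$.

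A non-polynomial operator has infinitely many Taylor terms. The next proposition shows that only boundedly many matter. This is what allows us to decide the endpoint $s=s_*$.

**Proposition 3.** *Let $J=(2d(2k+1)+1)^d$. For every smooth operator of order $k$, we have $s_*=\max_{j\le J}\nu_j/j\in[0,k]$. In particular, for given $d$ and $k$, only finitely many critical exponents occur, and they are rational.*

### 4.2 General smooth case

Above $s_*$, we can pass from a mollified network to the network itself one frequency at a time, and (1) makes the increments summable. At $s_*$, an oscillation changes the weak residual by a fixed amount.

**Theorem 4.** *Let $\mathcal D$ be any smooth differential operator of order $k$.*

*(i) Let $s>s_*$ and $R>0$. There is a constant $C$ such that, for all $\varphi\in C_c^\infty(\mathcal X)$ and all $u,v\in\mathcal E$ with $C^s$ norm at most $R$,*
$$|\langle\varphi,\mathcal D(u)-\mathcal D(v)\rangle|\le C\,\|\varphi\|_{H^k}\,\|u-v\|_2^{\gamma}.\tag{10}$$
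*For large $R$, this fails with any exponent larger than $\gamma$.*

*(ii) Let $s_*>0$. There are $u\in\mathcal E$, a nonzero $\eta\in C_c^\infty(\mathcal X)$, and networks $u_n\in\mathcal N$ bounded in $C^{s_*}$ such that*
$$u_n\to u\ \text{ in }C^s\text{ for all }0<s<s_*,\qquad\mathcal D(u_n)\to\mathcal D(u)+\eta\ \text{ as distributions}.$$

*(iii) Let $0<s<s_*$, and assume that $s_*$ is not an integer. Then $R_N(\mathcal U(C^s,R))=\infty$ for all large $R$, all small $h$, and all $N$.*

**Remark 5.** By (i), $\mathcal D$ extends continuously to the uniform closure of a $C^s$ ball when $s>s_*$. If the weak residuals of networks in this ball tend to zero for every test function, then every uniform limit solves the equation. By (ii), this fails for $s\le s_*$: take $f=\mathcal D(u)+\eta$. Some extra assumption is needed in (iii), since a bounded $G$ always has finite complexity. Theorem 7 removes the assumption for polynomial operators.

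We next determine the rate in the range where the network has fewer derivatives under control than the equation contains.

**Theorem 6.** *Let $\mathcal D$ be any smooth differential operator of order $k$, and let $s_*<s<k$. Then $0<\kappa\le k$, and the following statements hold for $\mathcal U=\mathcal U(C^s,R)$.*

*(i) For every $R$, and for all $h$, $N$ and collocation points,*
$$\hat R(\mathcal U)\lesssim\frac{h^{-\kappa}}{\sqrt{1+Nh^d}}.\tag{11}$$

*(ii) There is a right-hand side $f=\mathcal D(u_0)$, with $u_0$ a polynomial, such that for all large $R$, all small $h$, and all $N$,*
$$\operatorname{Gap}_N(\mathcal U)\asymp R_N(\mathcal U)\asymp\frac{h^{-\kappa}}{\sqrt{1+Nh^d}}.\tag{12}$$

*(iii) For the same $f$ and $\mathcal U$, the gap of the standard PINN is infinite for every $N$.*

The constants do not depend on width or depth. In the worst case over $f$, a small gap $\varepsilon$ requires, and is achieved with, $N\asymp h^{-d-2\kappa}\varepsilon^{-2}$ points. The nonlinearity affects this order only through $\kappa\le k$. The theorem also proves the advantage of VPINNs suggested in [10], for every operator with $s_*<k$.

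### 4.3 Polynomial case

Let $G$ be a polynomial of degree $r\ge2$ in $z$, with coefficients smooth in $x$. We can now allow norms based on $L^p$, under which a network may concentrate as well as oscillate. Concentration adds one term to the exponent:
$$s_*(p)=\max_{1\le j\le r}\Big\{\frac{\nu_j}j+d\Big(\frac1p-\frac1j\Big)_+\Big\}.\tag{13}$$

**Theorem 7.** *Let $s>0$, $1\le p,q\le\infty$ and $Y=B^s_{p,q}$.*

*(i) Assume that $s>s_*(p)$, or that $s=s_*(p)$, the maximizer $j$ in (13) is unique, and $q\le j$. Then, for $u,v\in\mathcal E$ and $\varphi\in C_c^\infty(\mathcal X)$,*
$$|\langle\varphi,\mathcal D(u)-\mathcal D(v)\rangle|\le C\|\varphi\|_{C^k}(1+\|u\|_Y+\|v\|_Y)^{r-1}\|u-v\|_Y.\tag{14}$$
*Moreover, $\hat R(\mathcal U(Y,R))\le C_h(1+R)^r/\sqrt N$, where $C_h$ does not depend on $R$, $N$ or the collocation points.*

*(ii) Assume that $s<s_*(p)$, or that $s=s_*(p)$ and $q>j$ for some maximizer $j$. Then some $F_\varphi$ is unbounded on every $\mathcal U(Y,R)$. Moreover, $R_N(\mathcal U(Y,R))=\infty$ for all $R>0$, all small $h$, and all $N$.*

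The first consequence identifies the operators for which the $L^2$ norm is enough.

**Corollary 8.** *For a polynomial operator of degree $r\ge2$ and small $h$, $R_N(\mathcal U(L^2,R))$ is finite if and only if $r=2$ and $\nu_2=0$.*

For any other nonlinear polynomial operator, a bound in terms of $\|u\|_2$ as in [10] must have a constant that depends on further constraints on the network.

**Corollary 9.** *Let $\mathcal D(u)$ be a nonzero homogeneous polynomial of degree $r\ge2$ in the $k$th derivatives of $u$, with constant coefficients. Assume that $\mathcal D(u)=\sum_{|\beta|=k}\partial^\beta(Q_\beta[u])$ for smooth $Q_\beta$. Then (14) holds if and only if*
$$s>k-\frac kr+d\Big(\frac1p-\frac1r\Big)_+,$$
*or equality holds and $q\le r$.*

These operators are the linear combinations of Olver's hyperjacobians [17]. For $p=q$ and non-integer $s$, the corollary recovers the characterizations of the admissible spaces in [3, 6] and the continuity theorem of [26]. It also proves optimality in the borderline case $p>r$, $s=k-k/r$ for every $k$, including scalar-valued $u$. This was asked in [26, Section 1].

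### 4.4 Application of Koopman-based bounds

Since $\mathrm EF_\Phi(0)=0$, we have $\hat R(\mathcal U)=\mathrm E\sup_u(F_\Phi(u)-F_\Phi(0))$. Independence of the signs gives $\mathrm E\|\Phi\|_{H^k}\lesssim h^{-k-d/2}N^{-1/2}$. Applying (10) with $v=0$ and then Lemma 1, we obtain the following theorem.

**Theorem 10.** *Let $\mathcal D$ be any smooth differential operator of order $k$, and let $s>s_*$. Let $\{u_\theta:\theta\in\Theta\}\subset\mathcal E$ be networks of the form (7) with $\|u_\theta\|_{C^s}\le R$. Then*
$$\hat R(\{u_\theta:\theta\in\Theta\})\le\frac{C\,h^{-k-d/2}}{\sqrt N}\sup_{\theta\in\Theta}\mathcal K(\theta)^{\gamma},$$
*where $C$ depends only on $\mathcal D$, $\mathcal X$, $\psi$, $s$ and $R$.*

Thus the determinants stay in the denominator for every smooth operator. No assumption on adjoints or Taylor remainders is needed.

## 5 Examples

We apply the results to the two equations used in the experiments of [10]. Let $d\ge2$.

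### 5.1 Navier–Stokes equation

Consider the momentum operator $(u\cdot\nabla)u+\nabla\pi-\mathrm{Re}^{-1}\Delta u$, where $\pi$ is the pressure. In the $a$th equation, the convection term contributes
$$\varphi\,\partial_iu_a-\delta_{ia}\operatorname{div}(\varphi u)$$
to (1). Hence $\nu_2=1$ and $s_*=1/2$. For $1/2<s<2$, we have $\kappa=2-s$, as for the linear Stokes equation. For Lipschitz networks, $\gamma=1$.

The conservative form, with $\operatorname{div}(u\otimes u)$ in place of $(u\cdot\nabla)u$, has $\nu_2=0$. By Corollary 8, the $L^2$ norm controls the conservative form but not the convective form, although the two agree on divergence-free fields.

The failure below $1/2$ can be made explicit. Given a smooth vector field $\eta$, put $b'=2\eta_1\mathbf e_1$, $b=2\eta-b'$, and
$$w(x,y)=\mathbf e_1\cos y_1+\mathbf e_2\cos y_2+b(x)\sin y_1+b'(x)\sin y_2.$$
The mean of $(w\cdot\nabla_y)w$ over $y$ is $\eta$. Hence, as $\lambda\to\infty$, adding $\lambda^{-1/2}w(x,\lambda x)$ to $u$ changes the weak momentum residual by $\eta$. In the limit, it changes neither the weak divergence nor the boundary values.

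Now let $u$ be a smooth solution. Choose a nonzero $\eta$ with compact support in $\mathcal X^{2h}$ whose components are orthogonal to the $N$ training test functions, and multiply it by a large constant. We obtain networks that converge to the solution in $C^s$ for all $s<1/2$. Their training loss tends to zero, while their test loss is as large as we wish.

### 5.2 Monge–Ampère equation

For $\mathcal D(u)=g(\nabla u)\det\nabla^2u$, the identity $\operatorname{div}\operatorname{cof}\nabla^2u=0$ gives
$$\mathcal D'(u)^*\varphi=g(\nabla u)\operatorname{cof}\nabla^2u:\nabla^2\varphi+\det\nabla^2u\ \nabla g(\nabla u)\cdot\nabla\varphi.$$
For $g=1$, we get $s_*=2-2/d$ and, for $s_*<s<2$, $\kappa=d(2-s)$. For every nonconstant $g$, which includes the Gauss curvature of a graph, we get $s_*=2d/(d+1)$.

The equation in [10] is $-u_t+\log\det\nabla_x^2u=f$, in two space dimensions. Replace $\log\det$ by any globally smooth function that agrees with it near the identity matrix. At that matrix, the coefficient of $\partial_1^4u$ in $E_{1,0}$ is $-1$. Hence $\nu_2=4$ and $s_*=2=k$, so the weak form saves no derivative. The form $\det\nabla_x^2u-\mathrm e^{f+u_t}=0$ of the same equation has $\nu_2=2$ and $\nu_j\le j$, so $s_*=1$. Rewriting the residual therefore lowers the threshold by a full derivative.

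## 6 Conclusion and limitation

We found the exact Hölder regularity at which the weak form of a smooth nonlinear differential operator becomes continuous, and the exact generalization rate between this regularity and the order of the operator. Both are obtained by counting derivatives, so different formulations of an equation can be compared before training.

Our lower bounds concern norm balls of networks of unrestricted width. A fixed architecture or a particular training algorithm may do better. We assume that the integrals are computed exactly, and we do not track how the constants depend on $d$, $G$ and $R$. Theorem 7 leaves open the case where $s=s_*(p)$, there are several maximizers in (13), and $q$ is at most the smallest of them.

# Appendix

## A Proofs

### A.1 Common tools

Write $A\pm\mathbf e_c=(i,\alpha\pm\mathbf e_c)$ for $A=(i,\alpha)$. The total derivative is $\bar\partial_c=\partial_{x_c}+\sum_Az_{A+\mathbf e_c}\partial_A$. Thus $\partial_A\bar\partial_c=\bar\partial_c\partial_A+\partial_{A-\mathbf e_c}$, where the last term is absent if $\alpha_c=0$.

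By (2), $\partial_{A_2}\cdots\partial_{A_j}E_{i,\beta}$ is therefore a linear combination of total derivatives of functions $\partial_{(i,\alpha)}\partial_{A_2'}\cdots\partial_{A_j'}G$ with $\sum_l(|A_l|-|A_l'|)\le|\alpha|-|\beta|$. It follows that
$$\partial_{A_2}\cdots\partial_{A_j}E_{i,\beta}\not\equiv0\quad\Longrightarrow\quad|\beta|+\sum_{l=2}^j|A_l|\le\mu_j\le jk.\tag{15}$$
Taking the adjoint of (1) recovers $\mathcal D'(u)$, so
$$\partial_{(i,\alpha)}G=\sum_{\beta\ge\alpha}(-1)^{|\beta|}\binom\beta\alpha\bar\partial^{\beta-\alpha}E_{i,\beta}.\tag{16}$$

**The $j$th Taylor term.** Let $j\ge2$ and $\nu_j\ge0$. Choose $i_1$, indices $A_2,\dots,A_j$ of total order $\nu_j$, and a point $(x_0,z)$ with $x_0\in\mathcal X$, such that the numbers $c_\beta=\partial_{A_2}\cdots\partial_{A_j}E_{i_1,\beta}(x_0,z)$ are not all zero. Let $i_l$ be the component index of $A_l$. Take a polynomial $u$ with $\partial^Au(x_0)=z_A$, and any test function with
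$$\sum_\beta c_\beta\,\partial^\beta\varphi(x_0)\ne0.\tag{17}$$
For scalar functions $w_l$, (3) reads
$$T(w_1,\dots,w_j):=F^{(j)}_\varphi(u)(w_1\mathbf e_{i_1},\dots,w_j\mathbf e_{i_j})=\sum_{|\boldsymbol\alpha|\le\nu_j}\int b_{\boldsymbol\alpha}\,w_1\prod_{l=2}^j\partial^{\alpha_l}w_l\,\mathrm dx.\tag{18}$$
Here $\boldsymbol\alpha=(\alpha_2,\dots,\alpha_j)$ and $b_{\boldsymbol\alpha}\in C_c^\infty(\mathcal X)$. By (17), $b_{\boldsymbol\alpha}(x_0)\neq0$ for some $\boldsymbol\alpha$ with $|\boldsymbol\alpha|=\nu_j$. Let $\chi\ge0$ be a nonzero smooth function supported in a ball around $x_0$ on which this coefficient does not vanish.

On $\Xi=\{\xi\in(\mathbb R^d)^j:\sum_l\xi_l=0\}$, define
$$P(\xi)=T(\chi\mathrm e^{\mathrm i\xi_1\cdot x},\dots,\chi\mathrm e^{\mathrm i\xi_j\cdot x}).$$
The exponentials cancel in (18). Thus $P$ is a polynomial in the free coordinates $\xi_2,\dots,\xi_j$. Its degree is exactly $\nu_j$, with leading part
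$$P^\sharp(\xi)=\sum_{|\boldsymbol\alpha|=\nu_j}\Big(\int b_{\boldsymbol\alpha}\chi^j\,\mathrm dx\Big)\prod_{l=2}^j(\mathrm i\xi_l)^{\alpha_l}.$$

**Lemma 11.** *If $\sup_{u\in\mathcal U}|V_u(x)|=\infty$ for every $x$ in a nonempty open subset of $\mathcal X^h$, then $R_N(\mathcal U)=\infty$.*

**Proof.** Restricting the supremum to two elements $u,v$ and using Jensen's inequality, we get
$$\hat R(\mathcal U)\ge\frac1{2N}\mathrm E\Big|\sum_n\epsilon_n(V_u-V_v)(x_n)\Big|\ge\frac{|V_u(x_1)-V_v(x_1)|}{2N}.$$
So $\hat R(\mathcal U)$ is nonnegative, and it is infinite with positive probability. $\square$

### A.2 Proof of Proposition 3

By (15) and $\nu_1=0$, we have $0\le s_*\le k$. Let $j>J$ with $\nu_j\ge0$. We show that
$$\nu_j\le\nu_a+\nu_{j-a}\quad\text{for some }1\le a<j.\tag{19}$$
The proposition then follows by induction on $j$.

*Step 1: degrees along subspaces.* Let $I\subset\{1,\dots,j\}$ be nonempty, and let $\xi,\zeta\in\Xi$ with $\zeta_l=0$ for $l\notin I$. We claim that $t\mapsto P(\xi+t\zeta)$ has degree at most $\nu_{|I|}$.

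Use (3) with an undifferentiated argument $l_0\in I$. Each term has degree at most $\sum_{l\in I\setminus\{l_0\}}|A_l|$ in $t$. If its coefficient is nonzero, then the derivative of $E_{i,\beta}$ in these $|I|-1$ variables alone is also nonzero. The sum is therefore at most $\nu_{|I|}$. The claim also holds for $P^\sharp$, since $P^\sharp(\xi)=\lim_{\lambda\to\infty}\lambda^{-\nu_j}P(\lambda\xi)$.

*Step 2: a small point where $P^\sharp\ne0$.* Among the integer points of $\Xi$ with $P^\sharp(\xi)\neq0$, choose one that minimizes $\sum_l|\xi_l|^2$. Suppose that $\xi_{l,c}-\xi_{l',c}\ge2k+2$ for some $l,l'$ and some coordinate $c$. Subtract $t$ from $\xi_{l,c}$ and add $t$ to $\xi_{l',c}$.

By Step 1, $P^\sharp$ becomes a nonzero polynomial in $t$ of degree at most $\nu_2\le2k$. It is nonzero at some $t\in\{1,\dots,2k+1\}$. For this $t$, the sum of squares decreases by $2t(\xi_{l,c}-\xi_{l',c}-t)>0$, a contradiction. Since $\sum_l\xi_l=0$, we conclude that $|\xi_l|_\infty\le2k+1$ for all $l$.

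*Step 3: splitting.* The Steinitz lemma [8] states that, for any norm on $\mathbb R^d$, vectors of norm at most $K$ with sum zero can be ordered so that every partial sum has norm at most $dK$. In such an order, the partial sums of the $\xi_l$ take at most $J$ values. Two of the partial sums of lengths $0,\dots,j-1$ therefore coincide. This gives a nonempty proper subset $I$ with $\sum_{l\in I}\xi_l=0$.

Write $\xi=\zeta+\zeta'$, where $\zeta,\zeta'\in\Xi$ are supported on $I$ and on its complement. By Step 1, $P(t\zeta+t'\zeta')$ has degree at most $\nu_{|I|}$ in $t$ and at most $\nu_{j-|I|}$ in $t'$. On the diagonal $t=t'$, it has degree $\nu_j$. This proves (19). $\square$

### A.3 Proof of Theorem 4

Fix $s\ge s_*$ with $s>0$. Call $z_A$ *high* if $|A|>s$. The *weight* of a product $z_{A_1}\cdots z_{A_a}$ of high variables is $\sum_l(|A_l|-s)$, and the empty product has weight $0$. The first assertion below is akin to the polynomiality results in [4, 21].

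**Lemma 12.** *For $x\in\overline{\mathcal X}$, the functions $E_{i,\beta}$ and $G$ are polynomials in the high variables, with coefficients smooth in the remaining variables. Let $\omega_\beta$ be the largest weight occurring in $E_{1,\beta},\dots,E_{m,\beta}$, where we omit those $\beta$ for which all of them vanish. Then*
$$\max_\beta\omega_\beta=s(1-\gamma),\qquad|\beta|+\omega_\beta-s\le\kappa.\tag{20}$$
*If $s<k$, the largest weight occurring in $G$ is $\kappa>0$.*

**Proof.** If an $a$-fold derivative of $E_{i,\beta}$ in high variables is nonzero, then $a(\lfloor s\rfloor+1)\le\nu_{a+1}\le(a+1)s$. This bounds $a$, so $E_{i,\beta}$ is polynomial in the high variables. Total derivatives preserve this property. By (16), it holds for all $\partial_AG$, and hence for $G$.

For such a polynomial $H$, the largest weight equals the supremum of $\sum_l(|A_l|-s)$ over all nonzero derivatives $\partial_{A_1}\cdots\partial_{A_a}H$ with $a\ge0$. Indeed, every monomial that occurs gives a nonzero derivative. Conversely, given a nonzero derivative, dropping the indices that are not high does not decrease the sum, and the product of the remaining variables divides a monomial that occurs.

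For the $E_{i,\beta}$, this supremum is $\sup_j(\nu_j-(j-1)s)=s(1-\gamma)$. For $G$, it is $\max(0,\kappa)$, and $\kappa\ge k-s$. The inequality in (20) follows from (15). $\square$

**Proof of (10).** Let $s>s_*$, and extend $u$ and $v$ by Stein's operator. Let $w$ lie on the segment from $S_\lambda u$ to $S_{2\lambda}u$, or on the segment from $S_\lambda u$ to $S_\lambda v$. By (4), $|\partial^Aw|\lesssim\lambda^{(|A|-s)_+}$. Lemma 12 gives $|E_{i,\beta}[w]|\lesssim\lambda^{\omega_\beta}$ on $\mathcal X$.

Integrating $F_\varphi'$ along the first segment and using (1) and (4), we get
$$|F_\varphi(S_{2\lambda}u)-F_\varphi(S_\lambda u)|\lesssim\sum_\beta\lambda^{\omega_\beta-s}\|\partial^\beta\varphi\|_1.$$
Since $\omega_\beta-s\le-s\gamma<0$, we can sum over $\lambda,2\lambda,4\lambda,\dots$ to obtain
$$|F_\varphi(u)-F_\varphi(S_\lambda u)|\lesssim\sum_\beta\lambda^{\omega_\beta-s}\|\partial^\beta\varphi\|_1.\tag{21}$$
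The same holds for $v$. The second segment gives
$$|F_\varphi(S_\lambda u)-F_\varphi(S_\lambda v)|\lesssim\lambda^{s(1-\gamma)}\|\varphi\|_{H^k}\|u-v\|_2.$$
Hence $|F_\varphi(u)-F_\varphi(v)|\lesssim\|\varphi\|_{H^k}\lambda^{-s\gamma}(1+\lambda^s\|u-v\|_2)$. For $u\neq v$, take $\lambda=\max(1,\|u-v\|_2^{-1/s})$. Since $\|u-v\|_2\lesssim R$, this proves (10). $\square$

A *profile* is a smooth $\mathbb R^m$-valued function $w(x,y)$ that has compact support in $x\in\mathcal X$ and is $\mathbb Z^d$-periodic in $y$. Put $u^\lambda_w(x)=u(x)+\lambda^{-s}w(x,\lambda x)$.

**Lemma 13.** *There is a polynomial $u$ such that, for every profile $w$,*
$$\lambda^{s\gamma}\big(\mathcal D(u_w^\lambda)-\mathcal D(u)\big)\to\eta_w\in C_c^\infty(\mathcal X)$$
*as distributions when $\lambda\to\infty$, and $\eta_w\neq0$ for some $w$.*

**Proof.** Let $E^\sharp_{i,\beta}$ be the part of $E_{i,\beta}$ of weight $s(1-\gamma)$. By Lemma 12, one of these functions is nonzero at some $(x_0,z^0)$ with $x_0\in\mathcal X$. Choose a polynomial $u$ with $\partial^Au(x_0)=z_A^0$ for $|A|\le s$. Define
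$$z^w_A(x,y)=\begin{cases}\partial^Au(x),&|A|<s,\\\partial^Au(x)+\partial_y^Aw(x,y),&|A|=s,\\\partial_y^Aw(x,y),&|A|>s.\end{cases}\tag{22}$$
Then $\lambda^{-(|A|-s)_+}\partial^Au_w^\lambda(x)=z_A^w(x,\lambda x)+o(1)$. Consequently,
$$\lambda^{-s(1-\gamma)}E_{i,\beta}[u_w^\lambda](x)=E_{i,\beta}^\sharp(x,z^w(x,\lambda x))+o(1).$$
The errors are uniform in $x\in\mathcal X$ and along segments of profiles.

Let $w'$ be a second profile. We integrate $F'_\varphi$ from $u^\lambda_w$ to $u^\lambda_{w+w'}$ and average over the fast periodic variable. This gives
$$\lim_{\lambda\to\infty}\lambda^{s\gamma}\big(F_\varphi(u^\lambda_{w+w'})-F_\varphi(u_w^\lambda)\big)=\sum_{i,\beta}\int_0^1\!\!\int_{\mathcal X}\!\int_{[0,1]^d}\partial^\beta\varphi(x)\,E^\sharp_{i,\beta}(x,z^{w+tw'})\,w'_i\,\mathrm dy\,\mathrm dx\,\mathrm dt.\tag{23}$$
Taking $w=0$ and integrating by parts in $x$ proves the convergence, with a limit in $C_c^\infty(\mathcal X)$.

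Suppose that $\eta_w=0$ for every $w$. Then (23) vanishes for all $w,w',\varphi$. Replace $w'$ by $\varepsilon w'$, divide by $\varepsilon$, and let $\varepsilon\to0$. Since $w'$ is arbitrary,
$$\sum_\beta\partial^\beta\varphi(x)E^\sharp_{i,\beta}(x,z^w(x,y))=0\quad\text{for all }i,x,y,\varphi,w.$$
The derivatives of $\varphi$ at a point can be prescribed, so every $E^\sharp_{i,\beta}(x,z^w(x,y))$ vanishes. But the derivatives $\partial_y^Aw(x_0,0)$ can be prescribed so that $z^w(x_0,0)=z^0$. This is a contradiction. $\square$

**End of the proof of Theorem 4.** Take $w$ with $\eta_w\ne0$. By (6), $u_w^\lambda$ is bounded in $C^s$, and it tends to $u$ in $C^t$ for $t<s$. Also, $\|u_w^\lambda-u\|_2\lesssim\lambda^{-s}$. For $s>s_*$, Lemma 13 therefore shows that $\gamma$ cannot be increased. This completes (i).

For (ii), apply Lemma 13 with the exponent $s_*$. The supremum defining $s_*$ is attained by Proposition 3, so $\gamma=0$. The functions $u^\lambda_w$ have the required properties. So do networks that approximate them closely enough in $W^{k,\infty}$.

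For (iii), use the same functions. Since $s_*$ is not an integer, the middle case of (22) does not occur. By (23), $\eta_{tw}=\sum_{a\ge1}t^a\eta^{(a)}$ is then a polynomial in $t$, with some $\eta^{(a)}\neq0$. For small $h$, the convolution $x\mapsto\langle\varphi_x,\eta^{(a)}\rangle$ is nonzero on a nonempty open subset of $\mathcal X^h$. For such $x$, $\langle\varphi_x,\eta_{tw}\rangle$ is unbounded in $t$. For each fixed $t$, we have $u^\lambda_{tw}\to u$ in $C^s$ when $s<s_*$. By density, Lemma 11 applies to $\mathcal U(C^s,R)$ whenever $R>\|u\|_{C^s}$. $\square$

### A.4 Proof of Theorem 6

**Upper bound.** Take $\lambda=1/h$. By Lemma 12 and (4), $|G[S_\lambda u]|\lesssim h^{-\kappa}$ on $\mathcal X$. Combining this with (20) and (21), we get
$$\sup_{u\in\mathcal U}|F_\Phi(u)|\lesssim h^{-\kappa}\sum_{|\beta|\le k}h^{|\beta|}\|\partial^\beta\Phi\|_1.$$
The triangle inequality gives $h^{|\beta|}\|\partial^\beta\Phi\|_1\lesssim1$. Independence of the signs gives
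$$h^{|\beta|}\,\mathrm E\|\partial^\beta\Phi\|_1\lesssim h^{|\beta|}\big(\mathrm E\|\partial^\beta\Phi\|_2^2\big)^{1/2}\lesssim(Nh^d)^{-1/2}.$$
This proves (11). Taking $\lambda=1$ instead proves (11) with $k$ in place of $\kappa$. The lower bound below therefore implies $\kappa\le k$.

**Lower bound.** Let $G^\sharp$ be the part of $G$ of weight $\kappa$, and let $G^\sharp(x_0,z^0)\ne0$ with $x_0\in\mathcal X$. Choose a polynomial $u_0$ and a smooth function $w(y)$ with compact support in the unit ball such that $z^w(x_0,0)=z^0$. Here $z^w$ is given by (22) with $u=u_0$. Put
$$H_c(y)=G^\sharp(c,z^w(c,y)),\qquad g_c(y')=\int\psi(y-y')H_c(y)\,\mathrm dy.$$
Since $\kappa>0$, every monomial of $G^\sharp$ contains a high variable. So $H_c$ is supported in the unit ball. The function $H_{x_0}$ is nonzero, and hence so is $g_{x_0}$. By continuity, $\|H_c\|_1$ and $\|g_c\|_1$ are bounded below for $c$ in a small closed ball $B\subset\mathcal X$ around $x_0$.

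For small $h$, the set $\Lambda=B\cap5h\mathbb Z^d$ has $\asymp h^{-d}$ points. The balls of radius $2h$ around them are disjoint and lie in $\mathcal X^h$. For $I\subset\Lambda$, let
$$u_I=u_0+\sum_{c\in I}w_c,\qquad w_c(x)=h^sw((x-c)/h).$$
By (6), the $C^s$ norms of the $u_I$ are bounded independently of $I$ and $h$. If $R$ exceeds this bound, each $u_I$ is a limit in $W^{k,\infty}$ of networks in $\mathcal U$. So the $u_I$ may be used in the supremum in (8).

As in Lemma 13, uniformly in $c$ and $y$ as $h\to0$,
$$h^\kappa\big(\mathcal D(u_0+w_c)-\mathcal D(u_0)\big)(c+hy)=H_c(y)+o(1),$$
and the left side vanishes for $|y|\ge1$. Let $f=\mathcal D(u_0)$. Since $\mathcal D$ is local, $\ell_{u_I}=\sum_{c\in I}\ell_c$, where $\ell_c$ is supported in the ball of radius $2h$ around $c$ and
$$h^\kappa\ell_c(x)=|g_c((x-c)/h)|+o(1).$$

Put $Y_{c,n}=h^\kappa\ell_c(x_n)$ and $Z_c=\sum_n(\mathrm EY_{c,n}-Y_{c,n})$. Choosing $I=\{c:Z_c>0\}$, we obtain
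$$\operatorname{Gap}_N(\mathcal U)\ge\frac{h^{-\kappa}}N\sum_{c\in\Lambda}\mathrm E(Z_c)_+=\frac{h^{-\kappa}}{2N}\sum_{c\in\Lambda}\mathrm E|Z_c|.$$
We have $0\le Y_{c,n}\lesssim1$, $\Pr(Y_{c,n}\neq0)\lesssim h^d$ and $\mathrm EY_{c,n}\asymp h^d$. By the Cauchy–Schwarz inequality, $\mathrm EY_{c,n}^2\asymp h^d$, so the variance is $\asymp h^d$ for small $h$. With $a=Nh^d$, it follows that $\mathrm EZ_c^2\asymp a$ and $\mathrm EZ_c^4\lesssim a+a^2$. Hölder's inequality gives
$$\mathrm E|Z_c|\ge\frac{(\mathrm EZ_c^2)^{3/2}}{(\mathrm EZ_c^4)^{1/2}}\gtrsim\frac a{\sqrt{1+a}}.$$
Hence $\operatorname{Gap}_N(\mathcal U)\gtrsim h^{-\kappa}(1+Nh^d)^{-1/2}$. Together with (8) and (11), this proves (ii).

For the standard PINN, the same argument applies with $H_c$ in place of $g_c$. The loss now does not involve $h$, which is only the size of the bumps. Letting $h\to0$ with $N$ fixed proves (iii). $\square$

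### A.5 Proofs of Theorem 7 and its corollaries

Put $\delta_j=js-\nu_j-d(j/p-1)_+$ for $1\le j\le r$. Total derivatives do not raise the degree in $z$. By (16), some $E_{i,\beta}$ therefore has degree $r-1$, and $\nu_j\ge0$ for all $j\le r$.

**Proof of Theorem 7 (i).** By assumption, all $\delta_j$ are positive, except possibly for one index $j_0$ with $\delta_{j_0}=0$ and $q\le j_0$. Since $F_\varphi$ equals its Taylor polynomial at $0$, (14) follows once we show
$$|F_\varphi^{(a)}(0)(v_1,\dots,v_a)|\lesssim\|\varphi\|_{C^k}\prod_{l=1}^a\|v_l\|_Y\qquad(1\le a\le r).\tag{24}$$

Extend each $v_l$ to $\mathbb R^d$ with comparable norm, expand it as $\sum_n\Delta_nv_l$, and put $t_{l,n}=2^{ns}\|\Delta_nv_l\|_p$. By symmetry, it suffices to sum over $n_1\ge\dots\ge n_a$. We use (3) with the highest frequency undifferentiated, and set $|A_1|=0$. Every nonzero term satisfies $\sum_{l\le j}|A_l|\le\nu_j$ for each $j\le a$.

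Let $\theta_l=\min(l/p,1)-\min((l-1)/p,1)$. Then $0\le\theta_l\le1/p$ and $\sum_l\theta_l\le1$. Apply Hölder's inequality on $\mathcal X$ with the exponents $1/\theta_l$, and then (5). Each term is bounded by a constant times
$$\|\varphi\|_{C^k}\prod_{l=1}^a2^{n_le_l}\,t_{l,n_l},\qquad e_l=|A_l|-s+d(1/p-\theta_l).$$
The partial sums satisfy $\sum_{l\le j}e_l\le-\delta_j$. Let $g_j=n_j-n_{j+1}\ge0$, with $n_{a+1}=0$. Summation by parts gives
$$\sum_ln_le_l=\sum_jg_j\sum_{l\le j}e_l\le-\sum_j\delta_jg_j.$$

If $\delta_j>0$ for all $j\le a$, the sum over all $g_j$ converges, and (24) follows. Otherwise, first sum over $g_{j_0}$ with the other gaps fixed. This shifts $n_1,\dots,n_{j_0}$ together and leaves the other $n_l$ unchanged. By Hölder's inequality, the sum of $\prod_lt_{l,n_l}$ is at most
$$\prod_{l\le j_0}\|t_l\|_{\ell^{j_0}}\prod_{l>j_0}\|t_l\|_{\ell^\infty}\le\prod_l\|t_l\|_{\ell^q}.$$
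The sums over the other gaps converge, so (24) holds again.

Finally, $\mathrm E\|\Phi\|_{C^k}\lesssim\mathrm E\|\Phi\|_{H^{k+d}}\le N^{-1/2}\|\varphi_{x_1}\|_{H^{k+d}}$. Applying (14) with $v=0$ gives the complexity bound. $\square$

**Proof of Theorem 7 (ii).** Choose $j$ with $\delta_j<0$, or with $\delta_j=0$ and $q>j$. Since $\delta_1=s>0$, we have $j\ge2$. We use the construction of Section A.1.

The function $\sum_\beta c_\beta h^{-|\beta|}\partial^\beta\psi$ is nonzero, as its Fourier transform shows. Hence, if $2h<\operatorname{dist}(x_0,\partial\mathcal X)$, condition (17) holds for $\varphi=\varphi_x$ with $x$ in a nonempty open subset of $\mathcal X^h$. By Lemma 11, it suffices to prove that $F_\varphi$ is unbounded on $\mathcal U(Y,R)$ whenever (17) holds.

Suppose that it is bounded. By density, it is bounded on $\{u\in\mathcal E:\|u\|_Y<R\}$. Since $F_\varphi$ is a polynomial, its homogeneous parts are bounded there too. By polarization, the forms $F^{(a)}_\varphi(0)$ are bounded, and so is $F_\varphi^{(j)}(u)$. Therefore
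$$|T(w_1,\dots,w_j)|\le C\prod_l\|w_l\|_Y.\tag{25}$$

We construct $w_l^\lambda\in C_c^\infty(\mathcal X)$ and $c_0\ne0$ such that, as $\lambda\to\infty$,
$$\|\partial^\alpha w_l^\lambda\|_p\lesssim\lambda^{|\alpha|-s},\qquad T(w_1^\lambda,\dots,w_j^\lambda)=\lambda^{-\delta_j}(c_0+o(1)).\tag{26}$$
If $p\ge j$, take $w_l^\lambda=\lambda^{-s}\chi\mathrm e^{\mathrm i\lambda\xi_l\cdot x}$ with $c_0=P^\sharp(\xi)\neq0$. If $p<j$, take $w_l^\lambda=\lambda^{d/p-s}\phi_l(\lambda(x-x_0))$ with $\phi_l\in C_c^\infty(\mathbb R^d)$. By (18), we then get (26) with
$$c_0=\sum_{|\boldsymbol\alpha|=\nu_j}b_{\boldsymbol\alpha}(x_0)\int\phi_1\prod_{l\ge2}\partial^{\alpha_l}\phi_l\,\mathrm dy.$$
To make this nonzero, choose $\xi\in\Xi$ with $\sum_{|\boldsymbol\alpha|=\nu_j}b_{\boldsymbol\alpha}(x_0)\prod_{l\ge2}(\mathrm i\xi_l)^{\alpha_l}\ne0$. Then take $\phi_l=\chi\mathrm e^{\mathrm iM\xi_l\cdot y}$ with $M$ large and fixed.

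Write $w_{l,a}=w_l^{2^a}$. By (6), $2^{ns}\|\Delta_nw_{l,a}\|_p\lesssim2^{-c|n-a|}$ for some $c>0$. In particular, the $w_{l,a}$ are bounded in $Y$. If $\delta_j<0$, (26) contradicts (25).

Now let $\delta_j=0$, and let $a$ range over $L<a\le2L$. For each $a$ independently, choose signs $(\epsilon_{1,a},\dots,\epsilon_{j,a})$ uniformly subject to $\prod_l\epsilon_{l,a}=1$. Put $w_l=\sum_a\epsilon_{l,a}w_{l,a}$. Young's convolution inequality for sequences gives $\|w_l\|_Y\le CL^{1/q}$.

For fixed $a$, the product of any nonempty proper subset of the signs has mean zero. Hence only the diagonal terms survive in the mean:
$$\mathrm E\,T(w_1,\dots,w_j)=\sum_aT(w_{1,a},\dots,w_{j,a})=L(c_0+o(1)).$$
By (25), $L\le CL^{j/q}$ for all large $L$. This is impossible when $q>j$. $\square$

**Proof of Corollary 8.** If $r\ge3$ or $\nu_2>0$, then $s_*(2)>0$. For $0<s<s_*(2)$, every $L^2$ ball centered at $0$ contains a ball of $B^s_{2,2}$, so Theorem 7 (ii) applies. If $r=2$ and $\nu_2=0$, then (3) shows that $F'_\varphi(0)$ and $F_\varphi''(0)$ are bounded on $L^2$ by $C\|\varphi\|_{C^k}$. We conclude as in Theorem 7 (i). $\square$

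**Proof of Corollary 9.** We have $F_\varphi(u)=(-1)^k\sum_{|\beta|=k}\langle\partial^\beta\varphi,Q_\beta[u]\rangle$. Thus $\mathcal D'(u)^*\varphi$ contains no derivative of $\varphi$ of order less than $k$, and $E_{i,\beta}=0$ for $|\beta|<k$. For $|\beta|=k$, (2) gives $E_{i,\beta}=(-1)^k\partial_{(i,\beta)}G$. Hence $\nu_j=k(j-1)$ for $j\le r$. The expression in (13) is strictly increasing in $j$, so its unique maximizer is $r$. Theorem 7 now covers every case. $\square$
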